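# Local Computation of Steady States in Generalized Jackson Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Open queueing networks with non-exponential service times generally have no product-form stationary distribution, and simulating one requires work at every station. We show that the steady state of a single station can be computed from a neighborhood whose radius does not depend on the size of the network, at every load below capacity. We consider single-class FCFS networks with light-tailed arrivals, smooth light-tailed service densities, and a routing matrix $R$ for which $\sum_n R^n$ has bounded column sums. Started empty, each station approaches its steady state in a time independent of the number of stations. A subnetwork approximates the stationary distribution of a station if and only if it approximates the station's throughput, which is a PageRank score. The resulting algorithm has a checkable stopping rule and runs in constant time on networks of bounded in-degree. We also prove a quantitative Poisson hypothesis for these networks, with no symmetry assumption.

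## 1 Introduction

Queueing networks are a main source of Markov chains whose stationary distributions are needed but cannot be written down. With Poisson arrivals and exponential service, Jackson's theorem [2] reduces the steady state to the linear traffic equations. For other distributions there is no such formula. Simulation then requires work at every station, and a run length that may depend on the size of the network. Decomposition methods [3, 4] treat stations separately, but have no general error bound.

Lee, Ozdaglar and Shah [1] asked whether stationary probabilities can be computed *locally*, at a cost independent of the size of the system. Their two applications were PageRank and a single queue. Their algorithm samples return times to a state, and estimates its probability when that probability exceeds a threshold. This does not reach large networks: among $N$ independent M/M/1 queues at load $1/2$, every state has probability at most $2^{-N}$. The quantity one needs there is the distribution at one station.

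In this paper we compute that distribution locally for generalized Jackson networks. Suppose that all loads are at most $1-\gamma$, that the column sums of $G=\sum_{n\ge0}R^n$ are at most $L$, and that arrivals and services satisfy the tail and smoothness conditions of Assumption 2.1. To reach accuracy $\epsilon$ at station $i$, it is enough to simulate the stations within

$$O\left(L\ln\frac{L}{\gamma\epsilon}\right)$$

steps upstream of $i$, for a time polynomial in $L/(\gamma\epsilon)$. Neither bound involves the number of stations or the degrees. More precisely, a subnetwork that misses an amount $\delta$ of the throughput of $i$ has error between constant multiples of $\delta$ and $\delta^{1/4}$. Thus the traffic equations determine which stations matter, even when they no longer determine the steady state.

The difficulty is that one job can delay a whole busy period, and each delayed job can delay others downstream. At high load this cascade could conceivably carry information across the network, or preserve it for a long time. We control it with two different couplings. In the first, an extra job only increases departure counts. In the second, it only delays the other jobs. Together they bound its entire effect on station $i$ by twice its own expected number of visits to $i$. To control memory in time, we trade the backlog left by the past for a slight slowdown of every server, and bound the effect of that slowdown one station at a time.

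**Related Work.** Local estimators for a single state were developed further in [5, 6]. Their costs remain polynomial in the inverse probability of the state or in the effective size of the state space. Our exploration step is the backward iteration used for PageRank contributions [7]. For general queueing models, exact computation of stationary probabilities is undecidable [8].

Stability of generalized Jackson networks is classical [9, 10, 11], and Blanchet and Chen [12] gave an exact sampler for the whole network. The closest quantitative results concern reflected Brownian motion, the heavy-traffic limit of these networks. Under a routing condition of the same kind as ours, its relaxation time is polynomial [13], and in fact polylogarithmic [14], in the dimension. Its steady-state expectations can be estimated in nearly linear time [15]. Banerjee and Brown [16] proved dimension-free local convergence for a class of such diffusions. These arguments drive two copies with the same noise. In the network itself, the noise is read at state-dependent times, so they do not transfer directly. To our knowledge, size-independent relaxation and locality were not known for generalized Jackson networks at all subcritical loads.

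The Poisson hypothesis goes back to Kleinrock [3]. Rybko and Shlosman [17] proved it for general service times in the limit of closed symmetric networks. Our version concerns open networks, allows inhomogeneous routing, and gives a rate.

We use three known ideas: monotonicity under station-indexed service and routing variables [9, 10, 18], comparison with one-dimensional reflections [19], and Poisson approximation through compensators [20]. We prove the versions that we need.

## 2 Setup, problem statement & algorithm

There are $N$ single-server FCFS stations. Station $j$ receives a stationary external stream $A_j$ of rate $\alpha_j\ge0$. Its service times are i.i.d. with density $f_j$ and mean $1/\mu_j$. A job leaving $j$ moves to $k\ne j$ with probability $R(j,k)$, and leaves the network with the remaining probability. All streams, service times and routing decisions are independent. The network starts empty, and $Q_j(t)$ is the number of jobs at $j$ at time $t$.

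Let $G=\sum_{n\ge0}R^n$, so that $G(j,i)$ is the expected number of visits to $i$ by a job starting at $j$. Vectors are rows. The *throughputs* are $\lambda=\alpha G$.

**Assumption 2.1.** *There are $L\ge1$, $\gamma\in(0,1)$ and $M\ge2$ such that, for every station $i$:*

1. $\sum_jG(j,i)\le L$.
2. $\lambda_i\le(1-\gamma)\mu_i$.
3. *A service time $\sigma$ satisfies $\mathbb E\sigma\ge1/M$ and $\mathbb Ee^{\sigma/M}\le2$. The density is positive and $C^1$ on $(0,\infty)$, with $|xf_i'(x)/f_i(x)|\le M(1+x)$.*
4. $\mathbb Ee^{\theta(A_i(t)-\alpha_it)}\le Me^{M\theta^2t}$ *for $t\ge0$ and $0\le\theta\le1/M$.*

Every phase-type or gamma law satisfies condition 3 for some $M$. Poisson streams satisfy condition 4, as do stationary renewal streams whose interarrival times have an exponential moment. Throughout, $C$ denotes a constant computable from $M$ alone, which may change between occurrences.

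The vector $h=\mathbf 1G$ satisfies $\mathbf 1\le h\le L\mathbf 1$ and $hR=h-\mathbf 1\le(1-1/L)h$. Hence

$$\sum_jR(j,i)\le L-1,\qquad \sum_jR^n(j,i)\le Le^{-n/L}.\tag{1}$$

The *neighborhood* $\mathcal N_r(i)$ is the set of stations from which a job can reach $i$ in at most $r$ moves. For a set $S$, the *subnetwork on $S$* deletes all other stations and discards jobs routed to them. A superscript $S$ marks its quantities. It satisfies Assumption 2.1 with the same constants.

For distributions on $\mathbb Z_+$, let $d$ be the minimum of $\mathbb E|X-X'|$ over couplings. This distance bounds both the total variation distance and the difference of means.

### 2.1 Problem Statement

Given a station $i$ and $\epsilon\in(0,1/2)$, estimate the limiting distribution $\pi_i$ of $Q_i(t)$ within total variation $\epsilon$. Theorem 3.1 shows that this limit exists. With Poisson arrivals and phase-type service, the network is a countable Markov chain and $\pi_i$ is a marginal of its stationary distribution.

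The algorithm is given $L$, $\gamma$ and $M$. At any station it has discovered, it may read the service rate and the incoming edges with their probabilities, and it may sample arrivals and service times.

### 2.2 Algorithm

Define

$$\varphi(T)=C\,\frac{L^{11}}{\gamma^{2}}\,\frac{(\ln T)^4}{\sqrt T},\tag{2}$$

where $C$ is the constant in Theorem 3.1. The algorithm fixes a time horizon, explores upstream until little flow is unaccounted for, and simulates the stations it has found.

---

**Input:** Station $i$, accuracy $\epsilon$, failure probability $p\in(0,1/2)$.

**Initialize:** Let $T\ge2$ be the least power of two with $\varphi(T)\le\epsilon/3$. Set $S=\emptyset$ and $v=\mathbf 1_{\{i\}}$.

**Step 1 (Explore)** Add the support of $v$ to $S$. Replace $v$ by the function $j\mapsto\sum_kR(j,k)v(k)$.

**Step 2 (Termination Condition)** If $\sum_j\mu_jv(j)>\epsilon/(6T)$, return to Step 1.

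**Step 3 (Simulate)** Run the subnetwork on $S$ from empty until time $T$, independently $\lceil C(T+\ln(1/p))/\epsilon^2\rceil$ times.

**Output:** The empirical distribution $\hat\pi_i$ of $Q_i^S(T)$.

---

## 3 Theoretical guarantees

The proofs of the following theorems are in the Appendix.

### 3.1 Locality in time and space

**Theorem 3.1.** *Under Assumption 2.1, the law of $Q_i(t)$ converges to a limit $\pi_i$ for every station $i$. For all $T\ge2$,*

$$d(Q_i(T),\pi_i)\le\varphi(T).$$

The bound is independent of $N$ and allows arbitrary degrees. An argument that waits for the network to empty cannot give this, since that can take time exponential in $N$.

**Theorem 3.2.** *Under Assumption 2.1, let $i\in S$ and $\delta=\lambda_i-\lambda_i^S$.*

**(a)** *For all $T\geq 0$, we have $d(Q_i(T),Q_i^S(T))\le2T\delta$.*

**(b)** *The stationary distributions satisfy*

$$\frac{\delta}{\mu_i}\ \le\ d(\pi_i,\pi_i^S)\ \le\ C\,\frac{L^{11}}{\gamma^2}\,\delta^{1/4}.$$

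*If $S\supseteq\mathcal N_r(i)$, then $\delta\le MLe^{-r/L}$.*

The influence of distant stations therefore decays exponentially with distance. The load affects the prefactor in this bound, but not its decay rate.

**Theorem 3.3.** *Under Assumption 2.1, the algorithm satisfies the following.*

1. **Correctness.** *With probability at least $1-p$, we have $\|\hat\pi_i-\pi_i\|_{TV}\le\epsilon$.*
2. **Cost.** *It uses only $\mathcal N_r(i)$, where $r\le CL\ln(L/(\gamma\epsilon))$. If this neighborhood has $m$ stations and edges in total, the expected number of operations is $\tilde O(m)\,\mathrm{poly}(L/(\gamma\epsilon))\ln(1/p)$.*

If in-degrees are at most $d_{\max}\ge2$, the cost is $(L/(\gamma\epsilon))^{O(L\ln d_{\max})}\ln(1/p)$, independently of $N$. If neighborhoods grow polynomially, as on a lattice of fixed dimension, the cost is polynomial in $L$, $1/\gamma$ and $1/\epsilon$ jointly.

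### 3.2 Densely connected networks

In a dense network, a small radius may contain every station. If no individual job is likely to be routed to $i$, however, the neighborhood need not be simulated. Let $\pi_i^{\rm iso}$ be the steady state of station $i$ in isolation, fed by $A_i$ and an independent Poisson stream of rate $\lambda_i-\alpha_i$.

**Theorem 3.4.** *Under Assumption 2.1, let $\kappa=\max_k\big(G(k,i)-\mathbf 1_{\{k=i\}}\big)$. Then*

$$\|\pi_i-\pi_i^{\rm iso}\|_{TV}\le C\,\frac{L^{11}}{\gamma^2}\,\kappa^{1/11}.$$

The quantity $\kappa$ concerns only routes into $i$. Other stations may interact strongly with one another. When $A_i$ is Poisson, $\pi_i^{\rm iso}$ is the explicit M/G/1 distribution.

## 4 Example applications: PageRank routing and tandem queues

Let $P$ be a stochastic matrix with zero diagonal, let $R=(1-\beta)P$, and give each station Poisson arrivals of rate $\beta$. Then $\lambda_i/N$ is the PageRank of $i$. If conditions 2 and 3 hold, then $\sum_jG(j,i)=\lambda_i/\beta\le M/\beta$, so our results apply with $L=M/\beta$. By Theorem 3.2, a set of stations captures the steady state of $i$ exactly when it captures its PageRank score $\lambda_i$. For uniform routing on the complete graph, $\kappa\le1/(\beta(N-1))$, and Theorem 3.4 gives a polynomial rate of convergence to the M/G/1 law.

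Next, consider a long line of rate-one exponential servers. Each has Poisson arrivals of rate $\beta/2$, where $\beta\le1/2$, and $R(j,j+1)=1-\beta$. Here $L=1/\beta$ and $\gamma=1/2$. Switch off all arrivals more than $r$ steps upstream of the last station. Its radius-$r$ neighborhood is unchanged, but its idle probability changes by an amount tending to $(1-\beta)^{r+1}/2$ as $N\to\infty$. Every algorithm therefore needs radius $\Omega(L\ln(1/\epsilon))$ for small $\epsilon$. The radius in Theorem 3.3 is thus optimal up to a constant factor when $\epsilon$ is small and at most $\gamma/L$.

## 5 Summary

Under Assumption 2.1, the steady state of a station is determined to any given accuracy by a bounded upstream radius and a bounded time horizon, at every load below capacity. The traffic equations identify the relevant stations and supply the stopping rule.

The results do not cover deterministic service times or multiclass networks. For general bounded-degree graphs, the exponent of the running time grows with $L$. We have not optimized the other exponents.

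## Appendix: Proofs

### A.1 Stacks and monotonicity

Give each station $k$ a stack of service times $\sigma_{k,1},\sigma_{k,2},\dots$ and a stack of routing decisions, each used in order. Let $\Phi_{jk}(m)$ count the entries equal to $k$ among the first $m$ routing entries of $j$.

For an arrival counting function $a$, the departure function $\Gamma_ka$ of server $k$ is given by

$$\Gamma_ka(t)\ge m\iff a(t-\sigma_{k,l}-\dots-\sigma_{k,m})\ge l\quad\text{for all }1\le l\le m.$$

For a vector $O$ of counting functions, put $I_k[O]=A_k+\sum_j\Phi_{jk}(O_j)$. The departure counts $D$ of the network satisfy $D_k=\Gamma_kI_k[D]$, and $Q_k=I_k[D]-D_k$. A nonempty initial state is represented by arrivals at the initial time, with remaining service times placed on top of the stacks.

Call $O$ a *supersolution* if $O_k\ge\Gamma_kI_k[O]$ for all $k$. A *schedule* is any evolution with the given arrivals and stacks in which jobs may be delayed or discarded and servers may pause. The network itself is both.

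**Lemma A.1.** *The departure counts of a schedule are at most those of any supersolution. Zero service times are allowed.*

*Proof.* List the departures of the schedule in causal order. We show inductively that if the $m$-th departure from $k$ occurs at time $t$, then $O_k(t)\ge m$.

For $l\le m$, the $l$-th service at $k$ began by time $t-\sigma_{k,l}-\dots-\sigma_{k,m}$. When it began, $l$ jobs had reached $k$, either externally or through departures earlier in the list. By induction, $I_k[O]\ge l$ at that time. Hence $O_k(t)\ge\Gamma_kI_k[O](t)\ge m$. ∎

We use two standard facts about stacks. If entries are revealed in order by a rule that depends only on the external arrivals and on entries already revealed, the remaining entries are still i.i.d. Also, Wald's identity

$$\mathbb E\Phi_{jk}(n)=R(j,k)\,\mathbb En$$

holds whenever each event $\{n\ge m\}$ does not depend on the $m$-th routing entry of $j$. This applies to $n=D_j(t)$.

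Let $W=QG$ and $w(t)=\mathbb EW(t)$. Wald's identity gives $\mathbb EQ(t)=\alpha t-\mathbb ED(t)(\mathrm{Id}-R)$, so

$$\mathbb ED_i(t)=\lambda_it-w_i(t).\tag{3}$$

### A.2 The influence of one job

Fix $i$ and a horizon $T$, and condition on all external arrivals. A *state* $x$ at time $s$ records the queue lengths and the remaining lengths of services already drawn. Let $V(x)$ be the expected number of further departures from $i$ by time $T$.

**Lemma A.2.**

**(a)** *Adding a job at $k$ to any state increases $V$ by an amount in $[0,G(k,i)]$.*

**(b)** *Modify the network at stopping times, by inserting jobs or by deleting jobs as they arrive at a station. Suppose that the expected numbers of insertions and deletions at $k$ are $n_k^+$ and $n_k^-$, both finite. Then $\mathbb ED_i(T)$ changes by an amount between $-\sum_kn_k^-G(k,i)$ and $\sum_kn_k^+G(k,i)$.*

**(c)** *Let $x^\circ$ be $x$ with the stations of a set $E$ emptied, and let $Q_k^*=\max_{s\le t\le T}Q_k(t)$. Then*

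$$|V(x)-V(x^\circ)|\le\sum_{k\in E}G(k,i)\,\mathbb E_xQ_k^*.$$

*Proof.* (a) With common stacks, the original network is a schedule for the network with the extra job. This gives the lower bound.

For the upper bound, let the extra job draw its service times and route from separate independent variables, while the other jobs use the stacks. This does not change the law of the network with the extra job. The other jobs now form a schedule for the original network, in which a server pauses while serving the extra job. By Lemma A.1, they depart no more often than before. The extra job contributes at most $G(k,i)$ departures from $i$ in expectation.

(b) Allow only the first $n$ modifications. Compare this with allowing $n-1$, by applying (a) at the time of the $n$-th modification. Sum over $n$. The limit is justified because $D_i(T)$ is bounded by the number of services that server $i$ could complete by working continuously.

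(c) The evolution from $x$ is obtained from the evolution from $x^\circ$ as follows. While the old service at $k\in E$ is in progress, delete all arrivals at $k$. When it ends, count its departure, insert that job at its next station, and insert at $k$ all the jobs that should be waiting there.

At most $Q_k^*$ jobs are deleted at $k$, and at most $Q_k^*$ jobs are restored. The old job contributes at most $\mathbf 1_{\{k=i\}}+\sum_lR(k,l)G(l,i)=G(k,i)$, as does each of the others. Apply (b). If no service has been drawn at $k$, simply insert its jobs at once. ∎

**Proof of Theorem 3.2(a).** Set $D_j^S=0$ and $\lambda_j^S=0$ outside $S$. With common stacks the subnetwork is a schedule for the full network, so $D^S\le D$.

Observed on $S$, the full network is the subnetwork with jobs inserted whenever they enter from other stations. By (3), the expected number inserted at $k$ is at most $T\sum_{j\notin S}\lambda_jR(j,k)$. Lemma A.2(b) and the traffic equations give, for $l\in S$,

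$$\mathbb E[D_l(T)-D_l^S(T)]\le T\sum_{j\notin S,\,k\in S}\lambda_jR(j,k)G^S(k,l)=T(\lambda_l-\lambda_l^S).$$

The final bound also holds for $l\notin S$, by (3). The arrival counts at $i$ are ordered as well, and their expected difference is at most $T\sum_l(\lambda_l-\lambda_l^S)R(l,i)=T\delta$. Queue length is arrivals minus departures, so $\mathbb E|Q_i(T)-Q_i^S(T)|\le2T\delta$. ∎

### A.3 Queue bounds

Call a network *regular* if conditions 1 and 4 hold, service times have densities, and every station satisfies

$$\lambda_k\le(1-\gam/2)\mu_k,\qquad\mathbb E\sigma\ge1/(2M),\qquad\mathbb Ee^{\sigma/(2M)}\le4.$$

Put $\eta=\gamma/(6ML)$ and $\theta=\eta/(4ML)$. In a regular network, $1/(3M)\le\mu_k\le2M$ and $\mu_k-\lambda_k\ge\eta L$.

Let $H_j$ be the renewal counting process of the service stack of $j$. Writing $\Delta$ for an increment over $(s,t]$, define

$$B_j=\sup_{0\le s\le t\le T}\big(|\Delta H_j-\mu_j\Delta t|-\theta\Delta t\big).$$

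We use the norm $\|X\|=\inf\{c>0:\mathbb Ee^{|X|/c}\le2\}$.

We also need the *network boosted at $k$*. Whenever its running maximum $J(t)=\max_{s\le t}Q_k(s)$ increases by one, station $k$ immediately emits an extra job, using its next routing entry.

**Lemma A.3.** *For $T\ge2$, let $K=CL^4\gamma^{-1}\ln T$ with $C$ sufficiently large. In a regular network, $\|B_k\|\le K$ and $\|\max_{t\le T}W_k(t)\|\le K$ for every $k$. In the network boosted at $k$, $\mathbb EJ(T)\le K$.*

*Proof.* We treat both networks together, setting $J=0$ in the unboosted one. Let $O_j=D_j+J\mathbf 1_{\{j=k\}}$. Taking suprema over subintervals of $[0,T]$, define

$$B_l'=\sup\big(\Delta A_l-(\alpha_l+\theta)\Delta t\big),\qquad B_l''=\sup\ \Delta\sum_j\big(\Phi_{jl}(O_j)-(1+\theta)R(j,l)O_j\big).$$

Chernoff bounds and a union bound give $\|B_l\|,\|B_l'\|\le C\theta^{-1}\ln T$. For $B_l$ the union is over starting indices in the service stack, and for $B_l'$ it is over intervals with integer endpoints.

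The exponential of $\theta$ times the sum in $B_l''$ is a supermartingale in the order of routing draws, because $e^\theta-1\le\theta+\theta^2$. That sum rises only at draws equal to $l$. Their expected number is at most $CL^2T$, since $\mathbb ED_j(T)\le CT$ and $J$ is at most the number of arrivals at $k$. The maximal inequality, applied after each such draw, gives

$$\mathbb P(B_l''>x)\le CL^2Te^{-\theta(x-1)}.$$

Consequently $Z_l=B_l+B_l'+B_l''+2\sum_jR(j,l)B_j$ satisfies $\|Z_l\|\le CL^3\gamma^{-1}\ln T$.

Let $b_j(t)$ be the busy time of server $j$. Put $Y_j=\mu_j(t-b_j)$ and $\chi_j=D_j-\mu_jb_j$, so that $|\Delta\chi_j|\le B_j+\theta\Delta t$. Then

$$Q=\xi+\big(\alpha-\mu(\mathrm{Id}-R)\big)t+Y(\mathrm{Id}-R),\tag{4}$$

where

$$\xi_l=A_l-\alpha_lt+\sum_j\big(\Phi_{jl}(O_j)-R(j,l)O_j\big)+\sum_jR(j,l)\chi_j-\chi_l+R(k,l)J.$$

Using $\Delta D_j\le(\mu_j+\theta)\Delta t+B_j$ and the choice of $\theta$, we obtain

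$$\Delta\xi_l\le\eta\Delta t+Z_l+(1+\theta)R(k,l)J(T).\tag{5}$$

Set $\psi_l(t)=\sup_{s\le t}(\eta s-\xi_l(s))$ and $Y'=(\mu-\lambda-\eta\mathbf 1G)t+\psi G$. Every coordinate of $Y'$ is nonnegative and nondecreasing. Replacing $Y$ by $Y'$ in (4) produces

$$Q'=\xi-\eta t\mathbf 1+\psi\ge0.$$

We claim that $Y\le Y'$. Let $y_l=\sup_{t\le T}(Y_l-Y_l')^+$. The continuous function $Y_l$ increases only when $Q_l=0$. At such times,

$$Y_l-Y_l'=-Q_l'+\big((Y-Y')R\big)_l\le(yR)_l.$$

Since $Y_l'$ is nondecreasing, $y\le yR$. Iterating and using (1) gives $y=0$.

It follows that $W=QG\le Q'G$. By (5), for $t\le T$,

$$W_k(t)\le\sum_lZ_lG(l,k)+(1+\theta)(G(k,k)-1)J(T).$$

This proves the unboosted bound. In the boosted network, $\max_tW_k(t)\ge G(k,k)J(T)$. Since $\theta L\le1/2$, rearranging gives $J(T)\le2\sum_lZ_lG(l,k)$. ∎

### A.4 Slowing the servers

Let $D^{(k)}$ be the departure counts when all service times at $k$ are set to zero, with everything else unchanged. Lemma A.1 gives $D^{(k)}\ge D$. The next bound depends only logarithmically on $T$, although order $T$ service times have changed.

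**Lemma A.4.** *In a regular network, $\mathbb E[D_i^{(k)}(T)-D_i(T)]\le K\,G(k,i)$.*

*Proof.* Let $O$ be the output counts of the network boosted at $k$. Since $J\ge Q_k$, we have $O_k\ge I_k[O]$. Thus $O$ is a supersolution for the network with zero service times at $k$, and $D^{(k)}\le O$.

The boosted network is the original network with insertions, of which $R(k,l)\mathbb EJ(T)$ go to $l$ in expectation. Lemma A.2(b) gives

$$\mathbb EO_i(T)-\mathbb ED_i(T)\le\mathbb EJ(T)\Big(\mathbf 1_{\{i=k\}}+\sum_lR(k,l)G(l,i)\Big)\le K\,G(k,i).\qquad∎$$

Let $w^u$ denote $w$ for the network in which every service time is multiplied by $1+u$.

**Lemma A.5.** *Under Assumption 2.1, if $T\ge C/\gamma^2$ and $0<u\le T^{-1/2}$, then*

$$w_i^u(T)-w_i(T)\le CKL\,u\sqrt T.$$

*Proof.* Slow the stations one at a time. By (3) and condition 1, it is enough to show that slowing $k$ reduces $\mathbb ED_i(T)$ by at most $CaKG(k,i)$, where $a=u\sqrt T\le1$.

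Let $f=f_k$, let $f_u$ be the slowed density, and put $q=\ln(f_u/f)$. Condition 3 gives $|q(x)|\le Cu(1+x)$, and Jensen's inequality gives $\int fq\le0$.

Let $\nu$ be the first index with $\sigma_{k,1}+\dots+\sigma_{k,\nu}>T$. The likelihood ratio of $f_u$ to $f$ on these entries is

$$\ell=\exp\sum_{m\le\nu}q(\sigma_{k,m}).$$

The nonnegative variable $F=D_i^{(k)}(T)-D_i(T)$ depends on the service stack of $k$ only through these entries. Its first term does not depend on that stack at all. The reduction in $\mathbb ED_i(T)$ therefore equals

$$\mathbb E_f[(\ell-1)F]\le a\,\mathbb E_f[\ell^{1/a}F],\tag{6}$$

where we used $y^a\le1+ay$.

We now bound $\ell^{1/a}$ by likelihood ratios of other i.i.d. service laws, to which Lemma A.4 applies. The function $2q/a$ has nonpositive mean and absolute value at most $C(1+x)/\sqrt T$. Hence, for a constant $C_1$ depending only on $M$,

$$z=\int fe^{2q/a}\le e^{C_1/T}.$$

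Condition 3 also bounds $\mathbb E\min(\sigma,1)$ below by $1/C$. We can therefore choose $C_2$ so that

$$z'=\int f(x)e^{-C_2\min(x,1)/T}\,dx\le e^{-C_1/T}.$$

Let $\tilde f_1$ and $\tilde f_2$ be the two normalized integrands. Their likelihood ratios on the first $\nu$ entries satisfy

$$\ell_1=\ell^{2/a}z^{-\nu},\qquad\ell_2\ge e^{-C_2(T+1)/T}e^{C_1\nu/T}\ge z^\nu/C.$$

Thus $\ell^{1/a}=\sqrt{\ell_1z^\nu}\le C(\ell_1+\ell_2)$.

Both new densities have means within $C/\sqrt T$ of the mean of $f$, and satisfy $\mathbb Ee^{\sigma/(2M)}\le4$. Since $T\ge C/\gamma^2$, the networks using them at $k$ are regular. By Lemma A.4, the right side of (6) is at most

$$Ca\big(\mathbb E_{\tilde f_1}F+\mathbb E_{\tilde f_2}F\big)\le CaKG(k,i).\qquad∎$$

### A.5 Forgetting the past

Fix $2\le T\le T'\le2T$, and take $K$ from Lemma A.3 for the horizon $2T$. Put $s_0=T'-T$. Let $U_k$ be the total number of services at $k$ if only the arrivals up to $s_0$ are admitted and the network runs until empty. Then

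$$U_k=A_k(s_0)+\sum_j\Phi_{jk}(U_j),\qquad\mathbb EU=\lambda s_0.$$

The stack entries beyond $U$ are i.i.d. and independent of the external arrivals.

**Lemma A.6.** *Under Assumption 2.1, $w_i(T')-w_i(T)\le CL^2K^2(\ln T)^2/\sqrt T$.*

*Proof.* Let $\tau_0=CK\ln T$ with $C$ large, and let $\tau=\lceil20L\ln T\rceil\tau_0$. If $\tau>\sqrt T/2$, the claim follows from $w_i(T')\le K$. Assume otherwise. In particular, $K,L,M\le\sqrt T$ and $T\ge C/\gamma^2$. Put $s_1=s_0+\tau$ and $u=\tau/(T-\tau)\le T^{-1/2}$.

*Step 1: by time $s_1$, the departure counts have nearly reached $U$.* Let $e(t)=(U-D(t))^+$. For $t\ge s_0$, the equation for $U$ gives

$$e_k(t+\tau_0)\le\sum_j\big[\Phi_{jk}(U_j\vee D_j(t))-\Phi_{jk}(D_j(t))\big]+\big(I_k[D](t)-D_k(t+\tau_0)\big)^+.$$

The last term vanishes unless server $k$ is busy throughout $(t,t+\tau_0]$. It is therefore at most $(Q_k(t)+B_k-(\mu_k-\theta)\tau_0)^+$. Since $Q_k\le W_k$, Lemma A.3 bounds its expectation by $T^{-10}$.

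Wald's identity applies to both $D_j(t)$ and $U_j\vee D_j(t)$. Hence

$$\mathbb Ee(t+\tau_0)\le\mathbb Ee(t)R+T^{-10}\mathbf 1.$$

Iterating from $\mathbb Ee_k(s_0)\le MT$ and using (1) yields

$$\mathbb Ee_k(s_1)\le T^{-8}\quad\text{for every }k.\tag{7}$$

*Step 2: remove the remaining deficit.* Define a second process $\tilde D$ that agrees with the network before $s_1$. At time $s_1$, raise its departure counts instantly to $U\vee D(s_1)$, and then let it run normally. Its queue lengths are nonnegative, because the resulting input count at $k$ is at least both $U_k$ and $D_k(s_1)$. Stations in $E=\{k:e_k(s_1)>0\}$ continue with a fresh service entry. The other stations keep any service in progress.

Let $x$ and $\tilde x$ be the states of the two processes at $s_1$, and let $x^\circ$ be $x$ with $E$ emptied. The state $\tilde x$ is obtained from $x^\circ$ by adding at most

$$Q_k(s_1)\mathbf 1_{\{k\in E\}}+\sum_j\big[\Phi_{jk}(U_j\vee D_j(s_1))-\Phi_{jk}(D_j(s_1))\big]$$

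jobs at each station $k$. Apply Lemma A.2(a) to compare $\tilde x$ with $x^\circ$, and Lemma A.2(c) to compare $x^\circ$ with $x$, both with horizon $T'$.

By (7), $\mathbb P(k\in E)\le T^{-8}$. Cauchy–Schwarz and Lemma A.3 now give

$$\mathbb E\tilde D_i(T')-\mathbb ED_i(T')\le T^{-8}+\sum_kG(k,i)\big(CKT^{-4}+LT^{-8}\big)\le C/T.\tag{8}$$

*Step 3: compare with an initially empty network.* Start a network empty at $s_1$, using the stack entries beyond $U$. Give it the external arrivals of $(s_0,T']$, mapped affinely onto $(s_1,T']$. This delays every arrival.

For these shifted stacks and arrivals, $\tilde D-U$ is a supersolution from time $s_1$ onward. Indeed, it has the undelayed arrivals, its servers never pause, and each server has a nonnegative head start on the shifted stack. By Lemma A.1, it dominates the departures of the new network.

Stretch time in the new network by the factor $T/(T-\tau)=1+u$. By stationarity of the arrivals, it becomes a copy of the slowed network of Lemma A.5, run for time $T$. Therefore

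$$\mathbb E\tilde D_i(T')\ge\lambda_is_0+\lambda_iT-w_i^u(T).$$

Combining this with (3), (8) and Lemma A.5 gives

$$w_i(T')\le w_i^u(T)+C/T\le w_i(T)+CKL\tau/\sqrt T.\qquad∎$$

**Proof of Theorem 3.1.** Keep the stacks fixed, and move all arrivals up to $s_0$ far enough into the past that their jobs leave before $s_0$. The resulting network is empty at $s_0$ and has used exactly $U$ entries. Its queue-length vector at $T'$ therefore has the law of $Q(T)$.

The original network is a schedule for this one, so their departure counts are ordered. By (3), the expected difference at station $j$ and time $T'$ is $w_j(T')-w_j(T)$. This argument applies to any $0\le T\le T'$, so each $w_j$ is nondecreasing.

The arrival counts at $i$ are also ordered. For $2\le T\le T'\le2T$, Wald's identity, (1) and Lemma A.6 yield

$$d(Q_i(T),Q_i(T'))\le L\max_j\big(w_j(T')-w_j(T)\big)\le C\frac{L^{11}(\ln T)^4}{\gamma^2\sqrt T}.\tag{9}$$

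Sum this bound over $T,2T,4T,\dots$. The laws are Cauchy in the complete metric $d$, and their limit satisfies the stated estimate. ∎

**Proof of Theorem 3.2(b).** Apply Theorem 3.1 to both networks, together with part (a):

$$d(\pi_i,\pi_i^S)\le2\varphi(T)+2T\delta.$$

Take $T=\max(2,\delta^{-2/3})$, or let $T\to\infty$ if $\delta=0$. Since $\delta\le M$, this gives the upper bound.

By (3) and Lemma A.3, $\mathbb ED_i(t)/t\to\lambda_i$. The renewal law of large numbers gives $\mathbb ED_i(t)-\mu_i\mathbb Eb_i(t)=o(t)$. Hence $\pi_i(0)=1-\lambda_i/\mu_i$. The same identity holds in the subnetwork, which proves the lower bound.

Finally, a route to $i$ that visits a station outside $\mathcal N_r(i)$ has more than $r$ moves. If $S\supseteq\mathcal N_r(i)$, then

$$\delta\le\sum_{n>r}(\alpha R^n)_i=(\lambda R^{r+1})_i\le(\mu R^{r+1})_i\le MLe^{-r/L}.\tag{10}$$

This completes the proof. ∎

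**Proof of Theorem 3.3.** After $n$ executions of Step 1, we have $S=\mathcal N_{n-1}(i)$ and $v=R^n(\cdot,i)$. By (1), exploration ends by round $\lceil L\ln(6MLT/\epsilon)\rceil$. At termination, (10) gives $\delta\le\epsilon/(6T)$. Theorems 3.1 and 3.2(a) then give $d(Q_i^S(T),\pi_i)\le2\epsilon/3$.

For $n_0$ independent samples, the expected total variation error of the empirical law is at most

$$\sum_x\sqrt{\mathbb P(Q_i^S(T)=x)/n_0}\le CK/\sqrt{n_0},$$

by Lemma A.3. By the bounded differences inequality, the error exceeds its mean by more than $\sqrt{\ln(1/p)/(2n_0)}$ with probability at most $p$. Our choice of $T$ ensures $K^2\le CT$, so the sample size in Step 3 suffices.

Each run has at most $2MT|S|$ arrivals and departures in expectation, and each exploration round makes one pass over the discovered edges. Since $T$ is polynomial in $L/(\gamma\epsilon)$, the cost bounds follow. ∎

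### A.6 Proof of Theorem 3.4

If $\kappa=0$, station $i$ receives no routed jobs and the claim is immediate. Otherwise put $T=\kappa^{-1/5}$ and $\zeta=\kappa^{1/10}$. We may assume $T\ge4$, since the bound is trivial for larger $\kappa$.

Let $g_k=\sum_jG(k,j)R(j,i)=G(k,i)-\mathbf 1_{\{k=i\}}$. Then $R(k,i)\le g_k\le\kappa$ and $\sum_kg_k^2\le\kappa L$. Define

$$\Lambda(t)=\sum_jR(j,i)D_j(t),\qquad m(t)=\mathbb E\Lambda(t)=(\lambda_i-\alpha_i)t-\sum_jR(j,i)w_j(t).\tag{11}$$

Both $m$ and the last sum are nondecreasing. Thus $m$ has slope between $0$ and $\lambda_i-\alpha_i\le M$.

*Step 1: concentration of $\Lambda$.* Fix $t\le T$. Reveal all external arrivals first, and then the stack entries in the order of their use. By Lemma A.2(a), adding a job at $k$ changes the conditional expectation of $\Lambda(t)$ by at most $g_k$. We bound the three contributions to the variance of this martingale.

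- For the independent external streams, the Efron–Stein inequality gives at most $C\sum_kg_k^2\,\mathbb EA_k(T)^2\le C\kappa LT^2$.
- A routing draw at $j$ has conditional variance at most $\sum_lR(j,l)g_l^2$, by comparison with discarding the job. By (3), these draws contribute at most $T\sum_l\lambda_lg_l^2\le C\kappa LT$.
- For a service draw at $k$, compare with emptying $k$, which does not depend on the draw. By Lemma A.2(c), the difference is at most $g_k$ times the conditional expectation of $\max_{s\le T}Q_k(s)$ just after the draw. There are at most $H_k(T)+1$ such draws. Cauchy–Schwarz, Doob's $L^4$ inequality and Lemma A.3 bound their total contribution by $Cg_k^2TK^2$.

Hence $\operatorname{Var}\Lambda(t)\le C\kappa LT^2K^2$. Apply Chebyshev's inequality on a grid of spacing at most $\zeta$, and use monotonicity between grid points. With $\zeta'=(M+1)\zeta$,

$$\mathbb P\Big(\sup_{t\le T}|\Lambda(t)-m(t)|>\zeta'\Big)\le C\kappa LT^3K^2/\zeta^3=CLK^2\zeta.\tag{12}$$

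*Step 2: a Poisson representation.* Let $\Pi$ be a unit-rate Poisson process, independent of all service stacks and external arrivals. For each routing draw at $j$, use the next unused interval of $\Pi$ of length $\rho=R(j,i)$. Route the job to $i$ if the interval contains a point. If it contains none, use independent randomness to obtain the correct routing probabilities.

The indicator of routing to $i$ differs from the number of points in the interval with probability at most $\rho^2$. Thus, except with probability $\kappa\,\mathbb E\Lambda(T)\le\kappa MT$, the input to $i$ equals $A_i+\Pi(\Lambda)$ throughout $[0,T]$.

Outside this exception and the event in (12), that input lies between $a^-$ and $a^+$, where

$$a^\pm(t)=A_i(t)+\Pi\big((m(t)\pm\zeta')^+\big)\qquad(t\ge0).$$

So does $a^0=A_i+\Pi(m)$. In law, $a^+$ is $a^-$ with independent additional arrivals of expected number at most $2\zeta'$. Lemma A.2 for a single station therefore gives

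$$\mathbb E[a^+(T)-a^-(T)]\le2\zeta',\qquad\mathbb E[\Gamma_ia^+(T)-\Gamma_ia^-(T)]\le2\zeta'.$$

Both differences are nonnegative integers. When they vanish and the input is sandwiched, $Q_i(T)$ equals the length $Q^0(T)$ of the queue fed by $a^0$. Consequently,

$$\mathbb P(Q_i(T)\ne Q^0(T))\le CLK^2\zeta.$$

*Step 3: constant intensity.* By (11), the input $a^0$ can be obtained from that of the isolated queue by independently thinning its Poisson stream. By (9), the expected number of arrivals deleted during $(T/2,T]$ is at most $C\varphi(T)$.

For this comparison, attach service times to jobs. The thinned queue is then empty whenever the isolated queue is empty. The two agree at time $T$ if, during $(T/2,T]$, the isolated queue empties and no arrival is deleted.

The isolated queue satisfies Assumption 2.1 with $L=1$ and with $2M$ in place of $M$. If it stays busy throughout $(T/2,T]$, then in the notation of Lemma A.3,

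$$(\mu_i-\lambda_i-2\theta)T/2\le Q(T/2)+B+B'.$$

By Markov's inequality, this has probability at most $CK/(\gamma T)\le C\varphi(T)$.

Applying Theorem 3.1 to the network and to the isolated queue, we conclude that

$$\|\pi_i-\pi_i^{\rm iso}\|_{TV}\le C\varphi(T)+CLK^2\zeta\le C\frac{L^{11}}{\gamma^2}\kappa^{1/10}\big(\ln(1/\kappa)\big)^4\le C\frac{L^{11}}{\gamma^2}\kappa^{1/11}.\qquad∎$$
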